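# A Single Context Weight Can Shatter Θ(nm) Match Comparisons in Context-Dependent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The context-dependent kernel (CDK) of Sahbi, Audibert, Rabarisoa and Keriven compares two constellations of $n$ and $m$ interest points. It has a single context weight $\alpha$, to be chosen by cross-validation. Below the convergence threshold, the kernel minimizes a strictly convex energy and each of its values is a nondecreasing convex function of $\alpha$. Tuning this weight therefore looks easy.

We show that, in the worst case, $\alpha$ has the capacity of an unconstrained $n\times m$ similarity table, up to a constant factor. On any fixed interval of admissible weights, it shatters $\Theta(nm)$ comparisons between candidate matches of two objects. It also lets an SVM with two fixed training objects produce every labeling of $\Omega(nm)$ test objects. Our examples are planar, with disc neighborhoods of bounded size and widely separated descriptors. Their margins are very small, and necessarily so: for large enough objects, the number of comparisons that can be shattered with margin $\delta\to0$ is $(1+o(1))\log_2\ln(1/\delta)$.

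## 1. Introduction

Similarity measures on structured data often balance a local term against a neighborhood term. The amount of validation data needed to set this balance depends on how many patterns of decisions appear as the weight varies. The usual measure of this richness is the VC dimension [14].

Two families of results are known. The first concerns linear propagation on graphs. The authors in [3] construct graphs whose top nodes take every possible order as the PageRank damping factor moves in a small interval. Such scores are rational functions of the weight, so the number of orders is only polynomial in the size of the graph. Accordingly, [6] obtains pseudo-dimension $\Theta(\log n)$ for the weight of label propagation on $n$ nodes.

In the second family, one parameter produces exponentially many behaviors. Regularization paths of the SVM [7] and of the Lasso [11] can have exponentially many pieces, caused by changes of active constraints. In [1], the bandwidth of a weighted graph on $n$ nodes has pseudo-dimension $\Omega(n)$ for semi-supervised labeling. Recently, [10, 12] gave general lower bounds, linear in the number of optimization variables, using objectives designed for that purpose.

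### 1.1. Motivation and Contribution

These results do not cover CDK [13]. Its energy is prescribed, no constraint is active, and its solution is analytic in $\alpha$. It also has $nm$ unknowns, although the input has only $n+m$ points. The authors in [13] select $\alpha$ by cross-validation, observe better matches as it grows, and recommend its largest admissible value. We ask how far these observations can be turned into guarantees.

The general definition in [13] applies a function $h$, which we call the *profile*, to the context. CDK uses $h(u)=e^{u-1}$. For normalized power series with nonnegative coefficients (Definition 1), and on any fixed compact interval inside the convergence range, we prove the following.

- *Every non-affine profile has worst-case capacity $\Theta(nm)$ on a single pair of objects*, whereas affine profiles have logarithmic capacity. We also determine the effect of a margin (Proposition 4 and Table 1).
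- For every non-affine profile, there are two objects with $O(\ell\log\ell)$ points, $\ell$ of them marked in each, such that *every* map between the marked points is the best-match map for some $\alpha$ (Proposition 5).
- For CDK, selecting $\alpha$ can require $\Omega(nm)$ validation objects, even when the training set consists of two objects (Proposition 6 and Corollary 1).

| Similarity | Comparisons shattered, worst case |
|---|---|
| Affine profile, one weight | $O(\log nm)$ |
| Non-affine profile, one weight | $\Theta(nm)$ |
| Arbitrary $n\times m$ table | $n(m-1)$ |
| Non-affine profile, margin $\delta\to0$, large objects | $(1+o(1))\log_2\ln(1/\delta)$ |

Table 1. Capacity on a single pair of objects. The lower bounds use widely separated descriptors.

The construction runs an angle-doubling map $\Omega(nm)$ times inside the fixed point of a symmetric contraction. Several ingredients are borrowed. The gadget is a modulo 3 version of the parity gadget in [4], whose use as a one-way switch goes back to [9]. Cancellation of low-order terms under smooth aggregation appears in [5]. Reading labels from the digits of a parameter is classical [2, 14], as is forming a long cycle from two cycles of coprime lengths.

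We use the following notation. A point $x$ has a position in $\mathbb R^2$ and a descriptor $\psi_f(x)$. Its neighborhood $\mathcal N(x)$ consists of the other points of its object within distance $\epsilon$. We fix any $\beta>0$ and put
$$c(x,y)=e^{-\|\psi_f(x)-\psi_f(y)\|_2/\beta},\qquad z=2\alpha/\beta .$$
Section 2 builds the objects and Section 3 proves the bounds. Section 4 discusses their scope, and Section 5 concludes.

## 2. Constellation Design

All neighborhoods have at most $N$ points, where $N\ge7$ is the absolute constant of Proposition 3. Put $A=N^2$. The range $\alpha\in[0,\beta/(2A)]$ of [13] becomes $z\in[0,1/A]$.

Fix a compact interval $J\subset(0,1/A)$ of positive length, and let $\rho=A\max J<1$. Positive constants $C,\kappa,n_0$, and those in $O(\cdot)$, depend only on $h$ and $J$ unless stated otherwise.

**Definition 1 (Profiles and Kernels).** *A profile is a series $h(u)=\sum_{r\ge0}h_ru^r$ with $h_r\ge0$, $h_0>0$, $h(1)\le1$ and $h'(1)\le1$. For objects $\mathcal S,\mathcal T$, the kernel $k_z$ is the solution in $[0,1]^{\mathcal S\times\mathcal T}$ of*
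$$k_z(x,y)=c(x,y)\,h\Big(z\sum_{x'\in\mathcal N(x),\,y'\in\mathcal N(y)}k_z(x',y')\Big).\tag{1}$$
*The subset kernel is $K_z(\mathcal S,\mathcal T)=\sum_{x,y}k_z(x,y)$.*

**Definition 2 (Capacity).** *A comparison is a function $f(z)=k_z(x,y)-k_z(x,y')$, with $x\in\mathcal S$ and $y,y'\in\mathcal T$. Comparisons $f_1,\dots,f_D$ are shattered with margin $\delta\ge0$ if, for every $\sigma\in\{\pm1\}^D$, some $z\in J$ satisfies $\sigma_if_i(z)>\delta$ for all $i$. We write $\mathrm{VC}_\delta(n,m)$ for the largest such $D$ on a single pair of objects with $n$ and $m$ points.*

The *pair graph* on $\mathcal S\times\mathcal T$ joins $(x,y)$ to $(x',y')$ when $x'\in\mathcal N(x)$ and $y'\in\mathcal N(y)$. If $W$ is its adjacency matrix, (1) reads, entrywise,
$$k=c\cdot h(zWk).\tag{2}$$
We call the entries of $c$ vertex weights. A vertex of weight zero has value zero and can be deleted.

**Proposition 1 (Stability).** *Consider a finite graph with degrees at most $A$ and weights in $[0,1]$. For complex $|z|<1/A$, equation (2) has a unique solution with $\|k\|_\infty\le1$. It is analytic in $(z,c)$ and is the limit of the fixed-point iteration. For $z\in J$, we have $h_0c\le k\le c$ and*
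$$\|k(c)-k(\tilde c)\|_\infty\le\|c-\tilde c\|_\infty/(1-\rho).\tag{3}$$

**Proof.** On the unit disc, $|h|\le1$ and $|h'|\le1$. The right-hand side of (2) is therefore an $A|z|$-contraction of the closed unit polydisc. The implicit function theorem gives analyticity. For $z\in J$ the iteration preserves nonnegativity, which gives the bounds on $k$. Subtracting two instances of (2) gives $\|k-\tilde k\|_\infty\le\|c-\tilde c\|_\infty+\rho\|k-\tilde k\|_\infty$. $\square$

These kernels are Mercer, by the closure argument of [13, Proposition 3]. Iterating from zero shows that each entry is a power series in $z$ with nonnegative coefficients. For $h(u)=e^{u-1}$, we obtain the final, unnormalized kernel of [13]. Its energy has Hessian $\beta\,\mathrm{diag}(1/k)-2\alpha W\succeq\beta(1-\rho)I$ on $(0,1]^{nm}$, so it is strictly convex.

### 2.1. Approach

We first design a graph on which (2) doubles angles. With indices in $\mathbb Z_3$, a *block* has three parts.

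- The *gadget* has vertices $X_a,U_a,V_b,Z_{ab},X'_e$ and links
$$X_aU_a,\qquad X_bV_b,\qquad U_aZ_{ab},\qquad V_bZ_{ab},\qquad Z_{ab}X'_{a+b}.$$
Each link is a path of $L$ edges, where $L$ is an absolute constant fixed in Proposition 3.
- The *readout* consists of a vertex $Y$ and the interiors of three paths of $L$ edges joining it to $X_0,X_1,X_2$. The neighbor of $X_a$ on its path is the *tap* $T_a$.
- The *source* has vertices $P_0,P_1,P_2$ and single edges $X_0P_0$, $X_1P_1$, $P_1P_2$.

The ring $\mathcal R_M$ has blocks $s=0,\dots,M-1$. The vertex $X'_e$ of each block is identified with $X_e$ of the next, cyclically. All degrees are at most 7.

The *default weights* are 1 on all gadgets, $(\eta,\eta,1)$ on $(P_0,P_1,P_2)$ in block 0, and 0 on all other sources and on all readouts.

Let $\omega=e^{2\pi\mathrm i/3}$. For $u\in\mathbb R^3$, write $u^0$ for its mean and $\hat u=\frac13\sum_au_a\omega^{-a}$. Then
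$$u_a=u^0+2\,\mathrm{Re}(\hat u\,\omega^a),\qquad u_2-u_1=2\sqrt3\,\mathrm{Im}\,\hat u.\tag{4}$$
Let $u^{(s)}$ be the solution of (2), with default weights, on $(X_0,X_1,X_2)$ in block $s$. Put $w_s=\widehat{u^{(s)}}$.

**Proposition 2 (Angle Doubling).** *Let $h$ be non-affine. There are real analytic functions $\mu>0$, $\nu>0$ and $\theta$ on $J$, with $\theta$ nonconstant, and a number $\eta_0>0$, such that*
$$w_s=\frac1{\mu(z)}\Big(\eta\,\nu(z)\,e^{\mathrm i\theta(z)}\Big)^{2^s}\exp\big(O(2^s\eta)\big).\tag{5}$$
*The error is complex. The estimate is uniform over $M\ge2$, $0\le s<M$, $z\in J$ and $0<\eta\le\eta_0$.*

**Proof.** See appendix.

The reason for (5) is that summing over $a+b=e$ cancels the input to first order, while the curvature of $h$ produces its square.

### 2.2. Planar Realization

**Proposition 3.** *There are absolute constants $L,N$ with the following property. For all $p,q\ge1$, there are planar point sets*
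$$\mathcal S^p=\{x_{v,i}:i\in\mathbb Z_p\},\qquad \mathcal T^q=\{y_{v,j}:j\in\mathbb Z_q\},$$
*where $v$ ranges over the vertices of a block other than the $X'_e$. Neighborhoods have at most $N$ points. The points are distinct, except that the three taps share one point $x_{T,i}$ in $\mathcal S^p$. If $p,q$ are coprime, the map*
$$(v\text{ in block }s)\longmapsto(x_{v,\,s\bmod p},\ y_{v,\,s\bmod q})$$
*identifies $\mathcal R_{pq}$ with an induced subgraph of the pair graph.*

**Proof.** See appendix.

Thus $O(p+q)$ interest points provide $pq$ doubling stages.

### 2.3. Setting

**Descriptors.** We group the points into classes numbered by integers $\mathrm{cl}(\cdot)$, and give each point $y$ of the second object a number $c_y\in(0,1]$. Use the scalar descriptors
$$\psi_f(x)=\Delta\,\mathrm{cl}(x),\qquad \psi_f(y)=\Delta\,\mathrm{cl}(y)+\beta\ln(1/c_y).$$
Within a class, $c(x,y)=c_y$. Across classes, $c(x,y)\le e^{-\Delta/(2\beta)}$ as soon as $\Delta\ge2\beta\max_y\ln(1/c_y)$. A point is *inert* if its class does not occur in the other object.

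We use one class for each vertex type $v$, with the three taps sharing a class. The source points outside block 0 of either object are inert. So are the readout points, unless we assign them a positive weight. As $\Delta\to\infty$, the pair weights tend to the prescribed weights on $\mathcal R_{pq}$ and to zero elsewhere. By (3), the kernel converges too.

Remote inert points pad an object to any larger size. A remote cluster of $N+1$ inert points also makes $A=N^2$ the exact constant used in [13].

For $n,m\ge n_0$, take $p$ to be the largest power of two, and $q$ the largest odd number, allowed by these sizes. Then $M=pq=\Omega(nm)$.

**Angles.** We use the following fact.

(∗) *Let $\Theta$ be a compact interval with $2^{s_0}|\Theta|\ge4\pi$, and let $r\ge1$ be an integer. For any finite sequence of closed arcs $I_0,I_1,\dots$ of length $4\pi2^{-r}$, some $\theta\in\Theta$ has $2^{s_0+jr}\theta\in I_j$ modulo $2\pi$ for all $j$.*

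Indeed, an interval of length $4\pi$ contains a full lift of $I_j$. Multiplying that lift by $2^r$ gives an interval of length $4\pi$ again.

From now on, $s_0$ is a fixed positive integer with $2^{s_0}|\theta(J)|\ge4\pi$.

## 3. Performance

### 3.1. Matching

**Proposition 4 (Capacity).** *Let $n,m\ge n_0$. If $h$ is affine, then*
$$\mathrm{VC}_0(n,m)\le\log_2(nm)+\log_2\log_2(nm)+C.$$
*If $h$ is not affine, then*
$$\kappa\,nm\le \mathrm{VC}_0(n,m)\le n(m-1).$$
*In the latter case, for $0<\delta\le e^{-4}$ and $\Lambda=\log_2\ln(1/\delta)$,*
$$\min\{\kappa\,nm,\ \Lambda-\log_2\Lambda-C\}\le\mathrm{VC}_\delta(n,m)\le\Lambda+\log_2\Lambda+C.$$

**Proof.** *Upper bounds.* For a fixed $x$, view the comparisons as edges on $\mathcal T$. A shattered family contains no cycle, since strict preferences cannot run around one. This gives $n(m-1)$.

Suppose that each of $D$ shattered comparisons has at most $Z\ge 4$ zeros in $J$. Sort the $2^D$ witnessing weights. Some comparison vanishes between any two consecutive weights, so $2^D\le1+DZ$. Hence
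$$D\le\log_2Z+\log_2\log_2Z+O(1).\tag{6}$$
For affine $h$, equation (2) is linear, and Cramer's rule allows $Z=nm$. This is the root-counting argument of [6].

For any profile, a comparison $f$ is holomorphic and bounded by 2 on $|z|<1/A$. Suppose $|f(z_0)|>\delta$ at some $z_0\in J$, and that $f$ vanishes at distinct $z_1,\dots,z_Z\in J$. Dividing by Blaschke factors and applying the maximum principle gives
$$\delta<2\prod_{i=1}^Z\frac{A|z_0-z_i|}{1-A^2z_0z_i}\le2\rho^Z.$$
Thus (6) applies with $Z=O(\ln(1/\delta))$.

*Lower bounds.* Take the objects of Section 2.3 and any $1\le D\le M-s_0$. Given bits $d_1,\dots,d_D$, choose $z\in J$ with
$$2^{s_0}\theta(z)\equiv2\pi\,(0.d_1\cdots d_D1)_2\pmod{2\pi}.$$
For $s=s_0+j$ with $0\le j<D$, the angle $2^s\theta(z)$ is at distance at least $\pi2^{-D}$ from $\pi\mathbb Z$. Its sine has sign $(-1)^{d_{j+1}}$.

Take $\eta$ to be a small constant times $4^{-D}$, so that the error $O(2^s\eta)$ in (5) has modulus at most $2^{-D}$. Then
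$$(-1)^{d_{j+1}}\,\mathrm{Im}\,w_s\ge\xi:=\exp(-CD2^D).$$

Give the taps $T_1,T_2$ weight $\zeta$, leaving the rest of the readout inert. Choose $\Delta$ so that all weights across classes are at most $\zeta$. By (3), every kernel value is within $O(\zeta)$ of its default value. Substituting in (1), for $a=1,2$,
$$k_z(x_{T,\,s\bmod p},\,y_{T_a,\,s\bmod q})=\zeta\,h(zu^{(s)}_a)+O(\zeta^2).$$
The value for $a=2$ minus the value for $a=1$ is a comparison $f_s$.

Since $u^{(s)}_a\ge h_0$, the derivative of $u\mapsto h(zu)$ is bounded below on the relevant range. By (4), there is $\kappa_1>0$ with
$$(-1)^{d_{j+1}}f_s(z)\ge\kappa_1\zeta\xi-O(\zeta^2).$$
Take $\zeta$ to be a small constant times $\xi$. The objects do not depend on the bits. We have therefore shattered $D$ comparisons with margin $\exp(-O(D2^D))$.

The choice $D=M-s_0$ proves the bound on $\mathrm{VC}_0$. The margin exceeds $\delta$ whenever $D\le\Lambda-\log_2\Lambda-C$, for a suitable $C$, which proves the other bound. $\square$

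The *best match* of $x$ is the maximizer of $k_z(x,\cdot)$ over the whole second object. These matches can also be prescribed.

**Proposition 5 (Every Matching Occurs).** *Let $h$ be non-affine and $\ell\ge2$. There are objects with $O(\ell\log\ell)$ and $O(\ell)$ points, containing marked points $x_0,\dots,x_{\ell-1}$ and $y_0,\dots,y_{\ell-1}$ respectively, with the following property. For every map $\sigma:\mathbb Z_\ell\to\mathbb Z_\ell$, some $z\in J$ makes $y_{\sigma(i)}$ the unique best match of $x_i$ for all $i$.*

**Proof.** Put $r=\lceil\log_2\ell\rceil+3$, $s_i=s_0+ir$ and $p=s_0+\ell r$. The first object is $\mathcal S^p$. The second is the union of $\ell$ mutually remote copies of $\mathcal T^1$, using the same classes. In the limit $\Delta\to\infty$, the pair graph reduces to $\ell$ disjoint copies of $\mathcal R_p$.

In copy $j$, give the tap $T_a$ weight $\zeta\gamma_{ja}$, where
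$$\gamma_{ja}=2+\cos(2\pi j/\ell+2\pi a/3).$$
Give the rest of each readout weight 1. Mark $x_i=x_{Y,s_i}$, and let $y_j$ be the point of type $Y$ in copy $j$.

At $\zeta=0$, each readout is a separate tree with three equal legs. Let $k_Y$ be the value at its center and $k_{\rm end}$ the value at its ends. These do not depend on the block or the copy. To first order in $\zeta$, the tap $T_a$ of block $s_i$ has value $\zeta\gamma_{ja}v_a$, where $v_a=h(zu^{(s_i)}_a+zk_{\rm end})$.

The derivative $\chi$ of the center value with respect to a tap value is the same for the three legs. It is positive, by the Neumann series of the linearized equation on the tree. Hence
$$k_z(x_i,y_j)=k_Y+\zeta\chi\Big(6v^0+3\,\mathrm{Re}\big(e^{-2\pi\mathrm ij/\ell}\,\hat v\big)\Big)+O(\zeta^2).$$
By Taylor expansion, $\hat v$ is a positive multiple of $w_{s_i}(1+O(\eta))$. Its argument is therefore $2^{s_i}\theta(z)+O(2^{s_i}\eta)$.

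By (∗), for each $\sigma$ there is $z\in J$ that places every $2^{s_i}\theta(z)$ within $\pi/(4\ell)$ of $2\pi\sigma(i)/\ell$. There are finitely many maps $\sigma$. We can thus take $\eta$ small, then $\zeta$ small, then $\Delta$ large, so that $j=\sigma(i)$ is the unique maximizer in every case.

Finally, $k_z(x_i,y_j)\ge h_0$, whereas $k_z(x_i,y)\to0$ as $\Delta\to\infty$ for every unmarked $y$. $\square$

For an affine profile, the same root count as above allows at most $1+n^2m^3$ such maps. The objects would then need size exponential in $\ell$.

### 3.2. Recognition and Generalization

The subset kernel sums $nm$ values, most of them far larger than the signals $w_s$. Nevertheless, the signals can decide the output of the SVM.

**Proposition 6 (Recognition).** *Let $h(u)=e^{u-1}$ and $n,m\ge n_0$. There are two training objects $\mathcal T_+,\mathcal T_-$ with $m$ points and $D\ge\kappa nm$ test objects with $n$ points such that the following holds. The hard-margin SVM with kernel $K_z$, trained on $(\mathcal T_+,+1)$ and $(\mathcal T_-,-1)$, produces all $2^D$ labelings of the test objects as $z$ ranges over $J$.*

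**Proof.** *Objects.* Start from Section 2.3 and append a second descriptor coordinate, equal to zero. Choose a new class number $\mathrm{cl}_j$ for each $j\in\mathbb Z_q$. In $\mathcal T_+$, give $y_{T_2,j}$ and $y_{T_1,j}$ the descriptors $(\Delta\mathrm{cl}_j,\Delta)$ and $(\Delta\mathrm{cl}_j,-\Delta)$ respectively. Obtain $\mathcal T_-$ by negating the second coordinate.

This reflection is an isometry, so $K_z(\mathcal T_+,\mathcal T_+)=K_z(\mathcal T_-,\mathcal T_-)$. The SVM separates the two feature vectors by their perpendicular bisector. Its decision on $\mathcal S$ is therefore the sign of $K_z(\mathcal S,\mathcal T_+)-K_z(\mathcal S,\mathcal T_-)$.

The test object $\mathcal S_s$ is $\mathcal S^p$ with one change: $x_{T,\,s\bmod p}$ receives the descriptor
$$\big(\Delta\,\mathrm{cl}_{s\bmod q}+\beta\ln(1/\zeta),\ \Delta\big).$$
As $\Delta\to\infty$, we obtain the default ring with one tap of weight $\zeta$ in block $s$. This tap is $T_2$ against $\mathcal T_+$, and $T_1$ against $\mathcal T_-$.

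*Effect of a tap.* Let $k$ be the default solution on the vertices of positive weight, and let $W$ be restricted to them. The matrix $G=(\mathrm{diag}(k)^{-1}-zW)^{-1}$ exists by contraction and is symmetric. Differentiating (2) gives $\partial_z(zk)=G\mathbf 1$.

A tap attached at $v$ has first-order value $\zeta e^{zk_v-1}$. To first order, it changes the other values by $\zeta ze^{zk_v-1}$ times column $v$ of $G$. Summing,
$$\partial_\zeta K_z\big|_{\zeta=0}=e^{zk_v-1}\big(1+z\,\partial_z(zk_v)\big)=\partial_z\big(ze^{zk_v-1}\big).$$
Put $\Phi_s(z,\eta)=\frac13\sum_a ze^{zu^{(s)}_a-1}\omega^{-a}$. By (4), the limiting decision value on $\mathcal S_s$ is
$$2\sqrt3\,\zeta\,\mathrm{Im}\,\partial_z\Phi_s+o(\zeta)\qquad(\zeta\to0).\tag{7}$$

*Signs.* By (5), for fixed $s$ and as $\eta\downarrow0$,
$$\eta^{-2^s}\Phi_s\longrightarrow B\,(\nu e^{\mathrm i\theta})^{2^s},\qquad B=z^2e^{zu_*-1}/\mu>0,$$
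where $u_*(z)$ is the common value of the $u_a^{(s)}$ at $\eta=0$.

The function $\Phi_s$ is analytic near $J\times\{0\}$. Its Taylor coefficients in $\eta$ of order below $2^s$ must vanish, so $\eta^{-2^s}\Phi_s$ is analytic there too. We may therefore differentiate the limit:
$$\eta^{-2^s}\partial_z\Phi_s\longrightarrow2^sB\,\nu^{2^s}e^{\mathrm i2^s\theta}\Big(\frac{\nu'}\nu+\mathrm i\theta'+2^{-s}\frac{B'}B\Big).$$

Choose a short compact interval $J'\subset J$ on which $\theta'\ne0$, and a large constant $s_1$. We can arrange that $2^{s_1}|\theta(J')|\ge4\pi$, and that the last factor has argument within $\pi/8$ of a fixed angle $\varphi$ for all $z\in J'$ and $s\ge s_1$.

Keep the test objects with $s=s_1,s_1+3,s_1+6,\ldots<M$. There are $\Omega(nm)$ of them. Given labels $\sigma_s\in\{\pm1\}$, fact (∗) with $r=3$ provides $z\in J'$ such that each $2^s\theta(z)+\varphi$ is within $\pi/4$ of $\sigma_s\pi/2$. The imaginary part of the limit then has sign $\sigma_s$.

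Only finitely many strict inequalities are needed. By (7), they all hold after taking $\eta$ small, then $\zeta$ small, then $\Delta$ large. $\square$

**Corollary 1.** *Draw objects uniformly from the $D$ test objects of Proposition 6. For every rule that selects $z$ from at most $D/2$ labeled draws, there is a labeling on which some $z\in J$ has error zero, while the selected weight has expected error at least $1/4$.*

**Proof.** Choose independent uniform labels. At least half of the objects are unseen, and any prediction on an unseen object is wrong with probability $1/2$. Some labeling attains at least this average error. Proposition 6 provides a perfect weight for it. $\square$

## 4. Remarks and Discussion

Convergence, strict convexity and the Mercer condition do not imply that matches improve with $\alpha$. In Proposition 5, every possible ground truth on the marked points is matched perfectly at one weight and missed entirely at another. The interval $J$ may be arbitrarily close to the recommended endpoint. Replacing the exponential does not avoid this unless the new profile is affine, as in geometric random-walk kernels [8].

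These are worst-case results, and they do not contradict the experiments in [13]. Our descriptor classes are very far apart relative to $\beta$. This approximates the exact-match similarity in the string example of [13]. We keep $\beta$ fixed instead of estimating it from the data, and we study the fixed point instead of the first few iterates.

The margin bound also has a positive reading. Shattering $D$ comparisons forces a margin of at most $\exp(-\Omega(2^D/D))$, and our examples achieve $\exp(-O(D2^D))$. Comparisons decided by a fixed margin therefore have capacity bounded independently of the object sizes. The proof of this upper bound applies even when the comparisons come from different pairs of objects.

## 5. Conclusion

For every non-affine profile, the context weight has worst-case capacity $\Theta(nm)$ on a pair of planar objects, the same order as a free similarity table. With margin $\delta\to0$ and large enough objects, this capacity is $(1+o(1))\log_2\ln(1/\delta)$. For recognition with CDK, no distribution-free guarantee for selecting $\alpha$ can use $o(nm)$ validation objects without further assumptions.

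We have not proved a matching upper bound for recognition. It also remains open whether the planar lower bounds hold when all descriptor distances are $O(\beta)$.

## Appendix

### Proposition 2 (cont.)

**Proof.** Partition a gadget into *cells*. These are the sets $X,U,V,Z,X'$, and the sets of vertices at a given position along links of a given kind. The cells on the links $XU$ and $XV$ have three vertices. The cell $Z$ and the cells inside the other links have nine vertices, indexed by $(a,b)$.

All vertices of a cell have equally many neighbors in any given cell. At $\eta=0$, iterating (2) from a constant vector therefore shows that the solution is constant on cells. It is the same in all blocks and does not depend on $M$. Let $u_*(z)\in(0,1)$ be its value on $X$. By (3), $u_a^{(s)}=u_*+O(\eta)$ uniformly.

*Response of one gadget.* Prescribe values $u$ on $X$ and $v$ on $X'$. By the contraction argument of Proposition 1, the interior equations have a unique solution, analytic in $(u,v,z)$. Let $F^-_a(u,v)$ be the sum of the interior values adjacent to $X_a$. Define $F^+_e(u,v)$ in the same way for $X'_e$.

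We claim that, when $u$ and $v$ are within $O(\eta)$ of $u_*\mathbf 1$,
$$\widehat{F^-}=\lambda^-\hat u+O(\eta|\hat u|),\qquad
\widehat{F^+}=\lambda^+\hat v+\mu_0\hat u^2+O(\eta|\hat v|+\eta|\hat u|^2).\tag{8}$$
Here the coefficients are analytic in $z$, with $0\le\lambda^-\le2$, $0\le\lambda^+\le3$ and $\mu_0>0$.

To prove this, start from any constant boundary values $u^0,v^0$ near $u_*$. The interior solution is constant on cells. So are the quantities
$$H=zh',\qquad E=\frac{h''}{2(h')^2},$$
evaluated at the corresponding arguments of $h$. Both are positive, because these arguments are positive and $h$ is a non-affine profile.

Perturb $u$ to $u^0\mathbf 1+t\phi$, where $\phi_a=2\,\mathrm{Re}(\xi\omega^a)$. Expand the solution as $k^{[0]}+tk^{[1]}+t^2k^{[2]}+\cdots$. On the interior,
$$k^{[1]}=H\cdot Wk^{[1]},\qquad k^{[2]}=H\cdot Wk^{[2]}+E\cdot(k^{[1]})^2.\tag{9}$$
The boundary values of $k^{[1]}$ are $\phi$ on $X$ and zero on $X'$. Those of $k^{[2]}$ are zero.

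Solve the first equation by its Neumann series, using $\sum_a\phi_a=0$. The result is a positive multiple of $\phi$ on each interior three-vertex cell. On each nine-vertex cell $\mathcal C$, it is
$$r_{\mathcal C}\phi_a+r'_{\mathcal C}\phi_b,\qquad r_{\mathcal C},r'_{\mathcal C}>0.$$
Indeed, every term of the series has this form with nonnegative coefficients, and both components reach every nine-vertex cell through $Z$. The sum of this expression over $a+b=e$ is zero. Hence $F^+$ has no first-order term.

On a nine-vertex cell, put $\Gamma_{\mathcal C}=\frac19\sum_{a,b}k^{[2]}_{\mathcal C,ab}\,\omega^{-a-b}$. Functions of $a$ alone or of $b$ alone contribute nothing to this coefficient, while $\phi_a\phi_b$ contributes $\xi^2$. The second equation in (9) gives
$$\Gamma_{\mathcal C}=H_{\mathcal C}\sum_{\mathcal C'}\Gamma_{\mathcal C'}+2E_{\mathcal C}\,r_{\mathcal C}r'_{\mathcal C}\,\xi^2,$$
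where the sum is over adjacent nine-vertex cells. The row sums are at most $3z<1$, so each $\Gamma_{\mathcal C}$ is a positive multiple of $\xi^2$.

The second-order coefficient of $\widehat{F^+}$ is $3\Gamma_{\mathcal C}$ for the cell next to $X'$. Therefore
$$\widehat{F^+}(u,v^0\mathbf 1)=\mu_0(u^0,v^0,z)\,\hat u^2+O(|\hat u|^3),\qquad\mu_0>0.\tag{10}$$

Now linearize at $u=v=u_*\mathbf 1$. By the form of $k^{[1]}$, perturbing $u$ by $\phi$ changes $F^-$ by $\lambda^-\phi$, with $\lambda^-\ge0$. Perturbing $v$ by $\phi$ gives nonnegative multiples of $\phi_{a+b}$ on the nine-vertex cells, and zero on the other interior cells. It thus changes $F^+$ by $\lambda^+\phi$, with $\lambda^+\ge0$.

By contraction, no first-order interior value exceeds $\|\phi\|_\infty$ in modulus. Counting neighbors gives $\lambda^-\le2$ and $\lambda^+\le3$.

Integrating the derivative along the segment from $v^0\mathbf 1$ to $v$ gives
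$$\widehat{F^+}(u,v)-\widehat{F^+}(u,v^0\mathbf 1)=\lambda^+\hat v+O(\eta|\hat v|).$$
Together with (10), this proves the second formula in (8), with $\mu_0=\mu_0(u_*,u_*,z)$.

For the first formula, suppose that $u$ is constant and $v$ is arbitrary. The interior automorphism $(a,b)\mapsto(a+1,b-1)$ preserves all boundary inputs. By uniqueness, it preserves the solution. Thus $\widehat{F^-}(u^0\mathbf 1,v)=0$ *exactly*. Integrating the derivative from $u^0\mathbf 1$ to $u$ proves the first formula. All the estimates are uniform, since the gadget is fixed and $J$ is compact.

*The ring.* With block indices modulo $M$, we have $u^{(s)}=h(zy)$, where
$$y=F^+(u^{(s-1)},u^{(s)})+F^-(u^{(s)},u^{(s+1)})+\mathbb 1_{\{s=0\}}f$$
and $f$ is the input from the source. The vector $y$ is within $O(\eta)$ of a constant $y_*$. Hence
$$w_s=H_*\hat y+O(\eta|\hat y|),\qquad H_*=zh'(zy_*).$$
Since $H_*(\lambda^++\lambda^-)\le5z\le\rho$, the number $\tilde H=H_*/(1-H_*(\lambda^++\lambda^-))$ is positive and bounded. Put $\mu=\tilde H\mu_0$. For $1\le s<M$, (8) gives
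$$w_s=\mu w_{s-1}^2+O(\eta|w_s|+\eta|w_{s-1}|^2).$$
For small $\eta$, this implies $|w_s|=O(|w_{s-1}|^2)$, and then
$$\mu w_s=(\mu w_{s-1})^2e^{O(\eta)}.\tag{11}$$

For $s=0$, the same computation gives $w_0=\tilde H\hat f+O(\eta^2)$, because every $w_s$ is $O(\eta)$. The source equations give
$$f=\eta\,h(zu_*)\,(1,Q,0)+O(\eta^2),\qquad Q(z)=\frac{h(zu_*+zh_0)}{h(zu_*)}.$$
Therefore $\mu w_0=\eta\nu e^{\mathrm i\theta}e^{O(\eta)}$, where
$$\nu e^{\mathrm i\theta}=\tfrac13\,\mu\,\tilde H\,h(zu_*)\,(1+Q\bar\omega).$$
Iterating (11) proves (5).

Finally, $Q$ is analytic on $[0,1/A)$, with $Q(0)=1$ and $Q(z)>1$ for $z>0$. It is thus nonconstant on every interval. The angle $\theta=\arg(1+Q\bar\omega)$ is a strictly monotone function of $Q$, so it is nonconstant on $J$. $\square$

### Proposition 3 (cont.)

**Proof.** *A lattice drawing.* Place $X$ in layer 0, the vertices $U,V,Y$ in layer $L$, $Z$ in layer $2L$ and $X'$ in layer $3L$. Every path advances one layer per edge, including the two source paths. Let $t(v)$ be the layer of $v$.

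We construct integer coordinates $e_1(v),e_2(v)$, bounded independently of $L$, with the following property. In the periodic chain of blocks, distinct vertices are adjacent exactly when they differ by at most 1 in each of $t,e_1,e_2$.

In each of the layers $0,L,2L,3L$, put the vertices at distinct points of $8\mathbb Z^2$. Put both $X_a$ and $X'_a$ at $(0,8a)$, for $a=0,1,2$.

At most four paths leave a vertex in the forward direction. For their first two steps, send them along different diagonals $(\pm1,\pm1)$. The three readout paths all start along $(1,1)$, so the taps share $t$ and $e_1$. The source paths end during these steps. Arrange the last two steps of arriving paths in the same manner.

Between these fans, the paths start and end at distinct points of the grid $(2,2)+4\mathbb Z^2$. View them as labeled tokens. A move takes one token to a vacant adjacent grid point in four layers, while the other tokens stay in place.

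Any finite configuration can be moved to any other. Indeed, moves are reversible, and the tokens can be sent one at a time, rightmost first, to prescribed remote and widely spaced positions. Adding layers in which no token moves gives any sufficiently large common length $L$.

There are no extra adjacencies. Points at steps $i,j\ge1$ of different paths in one fan are at $\ell_\infty$ distance $i+j\ge2$. Different fans are at distance at least 4. Between the fans, different paths are at distance at least 4 in the same layer, and at least 3 in consecutive layers.

*The two objects.* Put $R=3Lp/(2\pi)$, and place $x_{v,i}$ at radius $R+e_1(v)$ and angle $(t(v)+3Li)/R$. Define $y_{v,j}$ in the same way, using $q$ and $e_2$.

Two points of the first object with radii $R_1,R_2$ and cyclic layer difference $d$ have squared distance
$$(R_1-R_2)^2+4R_1R_2\sin^2\big(d/(2R)\big).$$
Fix $L$ large compared with the bound on $e_1,e_2$. The distance is then below $1.5$ if both the radii and the layers differ by at most 1, and above $1.9$ otherwise. The same holds in the second object.

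Take $\epsilon=1.7$. Identify the three taps of each block in the first object, and separate all other coincident points by a tiny perturbation. Each layer has a bounded number of points, which gives the constant $N$.

Suppose that $(x_{v,i},y_{v,j})$ and $(x_{v',i'},y_{v',j'})$ are adjacent in the pair graph. Reducing the layer condition modulo $3L$ gives a unique $\tau\in\{-1,0,1\}$ with $|t(v')+3L\tau-t(v)|\le1$. The two layer conditions then force $i'=i+\tau$ and $j'=j+\tau$. The two radial conditions say that $e_1$ and $e_2$ each differ by at most 1. By the lattice drawing, $v$ is adjacent to the copy of $v'$ shifted by $\tau$ blocks.

Conversely, each such edge of the chain gives an edge of the pair graph, since no two taps are adjacent. For coprime $p,q$, the element $(1,1)$ generates $\mathbb Z_p\times\mathbb Z_q$. The induced subgraph is therefore $\mathcal R_{pq}$. $\square$

## References

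[1] M.-F. Balcan and D. Sharma. Data driven semi-supervised learning. *NeurIPS*, 2021.

[2] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10(8), 1998.

[3] M. Bressan and E. Peserico. Choose the damping, choose the ranking? *Journal of Discrete Algorithms*, 8(2), 2010.

[4] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4), 1992.

[5] Y. Davidson and N. Dym. On the Hölder stability of multiset and graph neural networks. *ICLR*, 2025.

[6] A. Y. Du, E. Huang, and D. Sharma. Tuning algorithmic and architectural hyperparameters in graph-based semi-supervised learning with provable guarantees. *arXiv:2502.12937*, 2025.

[7] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1), 2012.

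[8] T. Gärtner, P. Flach, and S. Wrobel. On graph kernels: hardness results and efficient alternatives. *COLT*, 2003.

[9] M. Grohe. Equivalence in finite-variable logics is complete for polynomial time. *Combinatorica*, 19(4), 1999.

[10] T. Q. Le, A. T. Nguyen, and V. A. Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. *arXiv:2602.02406*, 2026.

[11] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

[12] A. T. Nguyen and V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. *arXiv:2608.17343*, 2026.

[13] H. Sahbi, J.-Y. Audibert, J. Rabarisoa, and R. Keriven. Context-dependent kernel design for object matching and recognition. *CVPR*, 2008.

[14] V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
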